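# Minimal Analog Filtering for Data-Driven Stabilization of Continuous-Time LTI Systems from Finitely Many Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many signals must be sampled to certify a stabilizing controller for an unknown continuous-time linear plant. The plant is a monic input–output differential equation of known order $n$ with $p$ outputs. Energy-bounded process noise enters through a known nonzero polynomial, and no bound on the plant coefficients is available.

For $p\ge2$, finitely many samples of a rational analog filter with fewer than $np$ outputs are never informative for stabilization. This holds for every input, sampling rate, filter order, and positive process-noise bound. In particular, raw output samples never suffice when $n\ge2$. With $np$ outputs, only Kreisselmeier's filter can succeed, up to a scalar rational factor and a constant change of coordinates.

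Under a Hautus-type excitation condition, this filter is lossless: a controller that stabilizes all plants consistent with the continuous record also stabilizes all plants consistent with sufficiently dense filter samples. We give a sufficient test and a linear matrix inequality that produce a controller from these samples. For $p=1$, one filter output can suffice exactly when the degree of the noise polynomial exceeds the relative degree of the filter by at most $\lceil n/2\rceil$.

## I. Introduction

Data-driven control seeks controllers that are justified by measurements alone. In the informativity framework [2], one controller must work for every plant that could have produced the data. In discrete time the data are a finite list of samples, and the design often reduces to a linear matrix inequality (LMI) [3], [4].

In continuous time, derivative measurements can be avoided with the filter that Kreisselmeier introduced for adaptive observers [5]. Filter-based output-feedback designs appear in [6], [7]. Bosso, Borghesi, Iannelli, Yi, and Notarstefano [1] extended this approach to process and measurement noise. Wakaiki [8] then gave a filter-free characterization of informativity for quadratic stabilization. Both start from an entire trajectory, and [1] leaves datasets of finitely many samples as future work.

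The guarantees for noisy samples that we know of concern state measurements. They use samples of the derivative [9] or bounds on the intersample behavior [10], [11]. In system identification, suitable multisine inputs can overcome slow sampling [12]. One might therefore expect to recover the guarantee of [1] by sampling the output fast enough and running the filter in software.

We show that this is impossible for multi-output plants of order at least two, and we identify what must be done before the sampler. In the model of [1], with process noise present, we prove the following.

1. For $p\ge2$, at least $np$ channels must be sampled. Among rational filters with $np$ outputs, Kreisselmeier's is the only candidate, up to a scalar factor and a change of coordinates (Theorem 1). The lower bound extends to general finite families of linear measurements.
2. Samples of this filter admit a finite certificate that needs no bound on the plant's coefficients or bandwidth (Theorem 2). Under an excitation condition, sufficiently dense samples are informative exactly when the continuous record is, with the same noise bounds (Theorem 3).
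3. For $p=1$, one channel suffices at small noise, subject to a sharp condition on its relative degree (Theorem 4).

The multi-output obstruction is unrelated to aliasing, since the plants responsible for it can have arbitrarily slow poles. They do have large coefficients, so a known coefficient bound would change the problem (Remark 1).

Section II states the problem. Section III proves the lower bound and uniqueness, and Section IV proves achievability. Section V treats single-output plants, Section VI gives examples, and Section VII concludes. Technical proofs are in the Appendix.

*Notation.* We write $|\cdot|$ for the Euclidean and induced matrix norms and $\|\cdot\|$ for the $\mathcal L_2[0,T]$ norm. The space of real polynomials of degree less than $k$ is $\mathcal P_k$. A property is *generic* in a real vector space if it holds outside the zero set of a nonzero polynomial. Polynomials in $s$ act on signals through $s=\mathrm d/\mathrm dt$. Filters start at rest at time $0$.

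## II. Problem Statement

As in [1], consider

$$
\mathcal D(s)(y-v)=\mathcal N(s)u+\mathcal N_w(s)w,\qquad t\in[0,T], \tag{1}
$$

with input $u\in\mathbb R^m$, output $y\in\mathbb R^p$, process noise $w\in\mathbb R^q$, and measurement noise $v\in\mathbb R^p$. The polynomial matrices $\mathcal D-s^nI_p$, $\mathcal N$, and $\mathcal N_w$ have degree less than $n$. A *plant* is a pair $(\mathcal D,\mathcal N)$.

The solutions of (1) are those of the observable realization

$$
\dot x=Ax+Bu+Ew,\qquad y=Cx+v,\qquad x\in\mathbb R^{np},
$$

where $C=[0\ \cdots\ 0\ \ I_p]$ and, with $\mathcal W=[I_p\ \ sI_p\ \cdots\ s^{n-1}I_p]$,

$$
\mathcal W(sI-A)=\mathcal DC,\qquad \mathcal WB=\mathcal N,\qquad \mathcal WE=\mathcal N_w. \tag{2}
$$

The plant is *controllable* if $(A,B)$ is. The following assumption stands throughout.

**Assumption 1.** The order $n$, the matrix $\mathcal N_w\neq0$, the input $u\in\mathcal L_2[0,T]$, and bounds $\|w\|\le\varepsilon_w$, $\|v\|\le\varepsilon_v$ are known. The plant and $x(0)$ are unknown and unrestricted.

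A *finite dataset* consists of $u$ and the numbers

$$
\sigma_j=\langle\nu_j,y\rangle=\int_{[0,T]}\nu_j(\mathrm dt)\,y(t),\qquad j=1,\dots,J,
$$

where the $\nu_j$ are finite $\mathbb R^{1\times p}$-valued measures. We discard redundant measurements, so that the $\nu_j$ are linearly independent. If some $\nu_j$ has no $\mathcal L_2$ density, as for raw samples, we take $\varepsilon_v=0$, which makes $y$ continuous.

A plant is *consistent* if it produces $\sigma$ for some initial state and admissible noise. The dataset is *informative* if one finite-dimensional LTI output-feedback controller makes the closed-loop matrix Hurwitz for every consistent plant. The same definitions apply to the continuous record $(u,y)$.

Our main example is a *front end with $c$ channels*. This is a proper rational $c\times p$ matrix $\mathcal H(s)$, driven by $y$ and sampled at finitely many times $t_k\in(0,T]$. Raw sampling corresponds to $\mathcal H=I_p$. Kreisselmeier's filter is

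$$
\mathcal H_K(s)=I_p\otimes(sI_n-\Lambda)^{-1}\Gamma, \tag{3}
$$

where $\Lambda\in\mathbb R^{n\times n}$ is Hurwitz with distinct eigenvalues, $(\Lambda,\Gamma)$ is controllable, and $\Gamma\in\mathbb R^n$ is normalized by $|\Gamma|=1$. It has $np$ channels. Its rows form a real basis of $\mathcal D_\lambda^{-1}\mathcal P_n^{1\times p}$, where $\mathcal D_\lambda=\det(sI-\Lambda)$.

To count channels in general, let $\mathcal V$ be the span of the $\nu_j$. The *end time* of a nonzero $\nu\in\mathcal V$ is the maximum of its support. Let $V_t$ be the space of elements ending no later than $t$, modulo those ending before $t$. Only finitely many $V_t$ are nonzero. The *width* of the measurements is $\max_t\dim V_t$.

A front end with $c$ channels has width at most $c$. Indeed, a nonzero combination of the rows of $\mathcal H$ has an impulse response whose support contains $0$, so its sample at $t_k$ ends at $t_k$. The same bound holds for state samples of a linear time-varying filter with $c$ states. These are equivalent to $c$ integrals over each sampling interval.

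Our goal is to find the least number of channels that permits informative data when $\varepsilon_w>0$, and the front ends that can attain it.

## III. A Lower Bound on the Number of Sampled Channels

Throughout this section, $p\ge2$ and $d:=n(p-1)$. We first construct plants in which very small noise generates a large family of outputs. We then determine which measurements can rule out that family.

### A. Outputs Generated by Vanishing Noise

The first lemma is a high-gain construction in the spirit of almost controllability [13]. Its proof is in Appendix A.

**Lemma 1.** Let $\varphi$ be a real monic polynomial of degree $np$ with a simple real root. For generic $\ell\in\mathcal P_d^p$:

1. No nonzero polynomial row of degree less than $n-1$ annihilates $\ell$.
2. There are a column $e$ of $\mathcal N_w$, a scalar polynomial $\pi\ne0$, a polynomial vector $\ell'$, and monic matrices $\mathcal D_M$ of degree $n$, affine in $M>0$, such that

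$$
\det\mathcal D_M=\varphi,\qquad \mathcal D_M\,(\pi\ell+M^{-1}\ell')=M^{-1}\varphi\,e. \tag{4}
$$

For large $M$, the plant $(\mathcal D_M,0)$ can thus follow $\pi(s)\ell(s)\eta$ closely, for any smooth scalar $\eta$, using noise of order $1/M$.

### B. Filters That Detect These Outputs

Such outputs constrain the samples of a front end only if a constant combination of its rows annihilates $\ell$. The next lemma is proved in Appendix B.

**Lemma 2.** Let $V\subset\mathbb R(s)^{1\times p}$ be a real subspace with $\dim V\le np$. Either $\rho\mapsto\rho\ell$ is injective on $V$ for generic $\ell\in\mathcal P_d^p$, or $V=f\,\mathcal P_n^{1\times p}$ for some nonzero $f\in\mathbb R(s)$.

### C. Necessity and Uniqueness of the Filter

**Theorem 1.** Let $p\ge2$, and suppose that one of the following holds:

- (a) The measurements have width less than $np$.
- (b) They are samples of a front end with $np$ channels that is not of the form $f(s)S\mathcal H_K(s)$, with $f$ a nonzero scalar rational function and $S$ a constant invertible matrix.

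Let $\varphi$ be as in Lemma 1. Then there are $c_0>0$ and plants $(\mathcal D_M,0)$, $M\ge c_0$, with characteristic polynomial $\varphi$ and coefficients bounded by $c_0M$. Each of them produces every $\sigma\in\mathbb R^J$, under every input, with

$$
v=0,\qquad \|w\|\le c_0|\sigma|/M. \tag{5}
$$

Consequently, if $\varepsilon_w>0$, no dataset obtained from these measurements is informative.

*Proof.* Let $s$ act on compactly supported scalar distributions by $\langle s\nu,\eta\rangle=\langle\nu,\dot\eta\rangle$. Let $\mathcal M_t$ be the $\mathbb R[s]$-module of those supported in $(-\infty,t]$, modulo those supported in $(-\infty,t)$. Then $V_t\subset\mathcal M_t^{1\times p}$.

The module $\mathcal M_t$ is torsion-free. Indeed, suppose that a nonzero polynomial annihilates $\nu$ on $(t-\tau,\infty)$ for some $\tau>0$. Then $\nu$ is analytic on that interval. It vanishes on $(t,\infty)$, so it vanishes on $(t-\tau,\infty)$.

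We claim that multiplication by a generic $\ell\in\mathcal P_d^p$ is injective on each $V_t$.

In case (a), the entries of the elements of $V_t$ generate a finitely generated torsion-free module, which is therefore free. In a basis, all these entries have coordinates of degree less than some $k$. The homomorphism $(x_1,x_2,\dots)\mapsto\sum_i s^{ik}x_i$ is injective on their real span. Applied entrywise, it embeds $V_t$ in $\mathbb R[s]^{1\times p}$ and commutes with multiplication by $\ell$. Since $\dim V_t<np$, Lemma 2 gives the claim.

In case (b), associate with a rational function the functional that convolves a test function with its causal impulse response and evaluates the result at $t_k$. The germ of this functional at $t_k$ defines an injective homomorphism $\mathbb R(s)\to\mathcal M_{t_k}$. It identifies $V_{t_k}$ with the real row span of $\mathcal H$, and all other $V_t$ vanish. The hypothesis excludes the second alternative of Lemma 2, so the claim again follows.

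Fix $\ell$ satisfying both the claim and Lemma 1. Every nonzero $\nu\in\mathcal V$ has a nonzero class at its end time. Hence $\pi\nu\ell\ne0$. By duality, the map

$$
C^\infty(\mathbb R)\to\mathbb R^J,\qquad \eta\mapsto\big(\langle\nu_j,\pi\ell\eta\rangle\big)_{j=1}^J \tag{6}
$$

is onto. Restrict it to a $J$-dimensional subspace on which it is bijective.

By (4), the output $y=(\pi\ell+M^{-1}\ell')\eta$ solves (1) for the plant $(\mathcal D_M,0)$. Here $v=0$, the component of $w$ corresponding to $e$ is $M^{-1}\varphi\eta$, and its other components vanish. The resulting map $\eta\mapsto\sigma$ differs from (6) by $O(1/M)$. For large $M$ it has a uniformly bounded inverse, which proves (5).

Finally, choose $\varphi$ with a positive root. For large $M$, the plant $(\mathcal D_M,0)$ is consistent, unstable, and unaffected by the input. ∎

**Remark 1.** The theorem holds for all inputs and data values, so adaptive experiments do not help. Several kinds of prior knowledge do not help either.

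- *A bound on the poles*, as in [1, Prop. 1]. One may take $\varphi=(s-\lambda_0)s^{np-1}$ with $\lambda_0>0$ arbitrarily small.
- *Smoothness of the noise.* The noise constructed above is $O(1/M)$ in every $C^k[0,T]$ norm.
- *Controllability.* Take $M$ large enough that $c_0|\sigma|/M<\varepsilon_w$. The map $(x(0),w)\mapsto\sigma$ is onto and depends continuously on the plant, so all nearby plants are consistent. Controllable plants are dense, and any fixed controller fails on those close enough to $(\mathcal D_M,0)$.

A bound on the coefficients can exclude these plants. If that bound is at least $c_0M$, with $M\ge c_0$, informativity still requires $\varepsilon_w<c_0|\sigma|/M$.

## IV. Data-Driven Stabilization from Filter Samples

We now show that the $np$ channels of (3) suffice, for any $p\ge1$.

### A. Non-Minimal Realization

Following [1], [6], let $\mu=n(p+m)$ and

$$
F=I_{p+m}\otimes\Lambda,\qquad G=\begin{bmatrix}0\\ I_m\otimes\Gamma\end{bmatrix},\qquad L=\begin{bmatrix}I_p\otimes\Gamma\\0\end{bmatrix}.
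$$

Note that $L^\top L=I_p$ and $G^\top G=I_m$. Define

$$
\dot{\hat z}=F\hat z+Gu+Ly,\quad \hat z(0)=0,\qquad \chi(t)=e^{\Lambda t}\Gamma,\qquad \zeta=\begin{bmatrix}\chi\\ \hat z\end{bmatrix}.
$$

The first $np$ entries of $\hat z$ are the outputs of (3). The others are computed from the known input.

Let $\hat z_v$ be the response of $(sI-F)^{-1}L$ to $v$, and let $d_w$ be the response of $\mathcal N_w/\mathcal D_\lambda$ to $w$. These filters are known and strictly proper, so we can fix plant-independent gains with

$$
\|d_w\|\le\gamma\|w\|,\qquad \|\dot d_w\|\le\gamma'\|w\|,\qquad \max\{\|\hat z_v\|,\|\dot{\hat z}_v\|\}\le\gamma_v\|v\|.
$$

The next lemma restates the realization used in [1]. We need it for uncontrollable plants as well, so a proof is included in Appendix C.

**Lemma 3.** The relations

$$
H(sI-F)^{-1}L=I_p-\mathcal D/\mathcal D_\lambda,\qquad H(sI-F)^{-1}G=\mathcal N/\mathcal D_\lambda
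$$

define an affine bijection between plants and matrices $H\in\mathbb R^{p\times\mu}$. With $z=\hat z-\hat z_v$, equation (1) holds if and only if

$$
y-v=Hz+H_0\chi+d_w \tag{7}
$$

for some constant $H_0$. If $F+LH+GK$ is Hurwitz, the plant is stabilized by

$$
\dot x_{\rm c}=(F+GK)x_{\rm c}+Ly,\qquad u=Kx_{\rm c}. \tag{8}
$$

We identify plants with matrices $H$. Writing $A_H=F+LH$ and $g=Gu+Ld_w$, we obtain

$$
\dot z=A_Hz+g+LH_0\chi,\qquad z(0)=0. \tag{9}
$$

We denote by $\mathcal S(y,\zeta,\delta)$ the LMI of [1], in the variables $P\succ0$ and $Q$:

$$
\int_0^T\begin{bmatrix}Ly\\-\zeta\end{bmatrix}\begin{bmatrix}Ly\\-\zeta\end{bmatrix}^{\!\top}\mathrm dt
-\begin{bmatrix}\delta^2LL^\top+FP+PF^\top+GQ+Q^\top G^\top&0&P\\0&0&0\\P&0&0\end{bmatrix}\succ0.
$$

The diagonal blocks of the second matrix have sizes $\mu$, $n$, and $\mu$.

### B. A Certificate Based on Samples

Let $h=T/N$ and $t_k=kh$. Let $\Sigma_h$ be the set of plants consistent with the samples $\hat z(t_k)$, and let $\Sigma_0$ be the set consistent with the continuous record. For a signal $f$, define on each interval $[t_k,t_{k+1})$

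$$
f_h=f(t_k),\qquad \partial_hf=\frac{f(t_{k+1})-f(t_k)}h,\qquad \bar f=\frac1h\int_{t_k}^{t_{k+1}}f\,\mathrm dt.
$$

If $\dot f\in\mathcal L_2$, then $\|\partial_hf\|\le\|\dot f\|$ and $\|f-\bar f\|\le\|f-f_h\|\le h\|\dot f\|$.

Let $\Pi_h$ be the orthogonal projector in $\mathcal L_2[0,T]$ onto the orthogonal complement of the entries of $\chi_h$. Define

$$
\kappa_h=\min\big\{\|\Pi_h\theta(\alpha_1\partial_h\hat z+\alpha_2\hat z_h)\|:\ |\theta|=1,\ \max(|\alpha_1|,|\alpha_2|)=1\big\}, \tag{10}
$$

where $\theta\in\mathbb C^{1\times\mu}$ and $\alpha_1,\alpha_2\in\mathbb C$. This is a quantitative form of the data-based Hautus test [2].

> **Algorithm 1: Stabilization from Filter Samples**
>
> *Data:* $u$ and $\hat z(t_0),\dots,\hat z(t_N)$.
>
> *Bounds:* compute
> $$\beta=\|u\|+\gamma\varepsilon_w,\qquad \tilde\beta=\|u-\bar u\|+h\gamma'\varepsilon_w,\qquad \beta_v=(1+h)\gamma_v\varepsilon_v,$$
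> $$\beta_z=\|\partial_h\hat z\|+\beta_v+\beta,\qquad \kappa=\kappa_h-2\beta_v.$$
>
> *Test:* continue only if
> $$\kappa>\max\{h\beta+(1+h)\tilde\beta,\ 2h\beta_z\}. \tag{11}$$
>
> *LMI:* set
> $$R=2\beta_z/\kappa,\qquad \delta=\gamma\varepsilon_w+hR\beta_z+(1+R)\beta_v,\qquad y^\sharp=L^\top(\partial_h\hat z-F\hat z_h-G\bar u),$$
> and solve $\mathcal S(y^\sharp,\zeta_h,\delta)$. Its integral is a finite sum.
>
> *Controller:* use (8) with $K=QP^{-1}$.

**Theorem 2.** If (11) holds, every $H\in\Sigma_h$ satisfies $|A_H|\le R$. If the LMI in Algorithm 1 is also feasible, the resulting controller stabilizes every plant in $\Sigma_h$.

*Proof.* Take $H\in\Sigma_h$, together with noise and a solution $z$ of (9) that reproduce the samples. Then $z+\hat z_v$ equals the recorded $\hat z$ at the sampling times. Moreover,

$$
\|g\|\le\beta,\qquad \|g-\bar g\|\le\tilde\beta,\qquad \max\{\|(\hat z_v)_h\|,\|\partial_h\hat z_v\|\}\le\beta_v.
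$$

Therefore, for $|\theta|=1$,

$$
\|\Pi_h\theta(\alpha_1\partial_hz+\alpha_2z_h)\|\ge\kappa\max(|\alpha_1|,|\alpha_2|). \tag{12}
$$

Put $X=hA_H$. Variation of constants gives, on the $k$th interval,

$$
\partial_hz=\frac{e^X-I}{h}z_h+\int_0^1e^{(1-\tau)X}g(t_k+h\tau)\,\mathrm d\tau+C_1\chi_h, \tag{13}
$$

where $C_1$ does not depend on $k$.

*Step 1: the spectral radius of $X$ is less than one.* Suppose that $\theta A_H=\lambda\theta$, with $|\theta|=1$ and $h|\lambda|\ge1$. Set $\alpha=(e^{\lambda h}-1)/h$. The function $e^{(1-\tau)\lambda h}$ has mean $\alpha/\lambda$ on $[0,1]$ and modulus at most $1+h|\alpha|$.

Multiply (13) by $\theta$, apply $\Pi_h$, and split $g$ into $\bar g$ and $g-\bar g$. By (12),

$$
\kappa\max(1,|\alpha|)\le h|\alpha|\beta+(1+h|\alpha|)\tilde\beta.
$$

This contradicts (11).

*Step 2: the norm of $A_H$ is at most $R$.* We use the generating function behind the Euler–Maclaurin formula,

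$$
\frac{xe^{\tau x}}{e^x-1}=\sum_{j\ge0}b_j(\tau)x^j,\qquad |x|<2\pi.
$$

Here $j!\,b_j$ is the $j$th Bernoulli polynomial. On $[0,1]$ we have $b_0=1$, $|b_1|\le1/2$, and, by their Fourier series, $|b_j|\le4(2\pi)^{-j}$ for $j\ge2$. Thus $\sum_{j\ge1}\max|b_j|\le1$.

By Step 1 we may multiply (13) by $\sum_jb_j(0)X^j$. This yields

$$
A_Hz_h=\sum_{j\ge0}X^jr_j+C_2\chi_h,\qquad
r_j=b_j(0)\partial_hz-\int_0^1b_j(1-\tau)g(t_k+h\tau)\,\mathrm d\tau, \tag{14}
$$

with $C_2$ constant. We have $r_0=\partial_hz-\bar g$, $\|r_0\|\le\beta_z$, and $\sum_{j\ge1}\|r_j\|\le\beta_z$.

By (12), the Gram matrix $Z_h$ of $\Pi_hz_h$ satisfies $Z_h\succeq\kappa^2I$. Multiply (14) on the right by $(\Pi_hz_h)^\top Z_h^{-1}$ and integrate. We obtain

$$
A_H=\sum_{j\ge0}X^jW_j,\qquad \sum_{j\ge0}|W_j|\le\frac1\kappa\sum_{j\ge0}\|r_j\|\le R. \tag{15}
$$

Let $m_*=\sup_{i\ge0}|X^i|$, which is finite by Step 1. Multiplying (15) on the left by $hX^i$ gives $|X^{i+1}|\le hRm_*$. Hence $m_*\le\max(1,hRm_*)$. Since $hR<1$ by (11), we conclude that $m_*=1$. Now (15) gives $|A_H|\le R$.

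*Step 3: stabilization.* The terms with $j\ge1$ in (14) have total norm at most $hR\beta_z$. Replacing $z$ by $\hat z$ in $\partial_hz-A_Hz_h$ changes that signal by at most $(1+R)\beta_v$. Multiplying (14) by $L^\top$ therefore gives

$$
\|y^\sharp-\Theta\zeta_h\|\le\delta,\qquad \Theta=[-L^\top C_2\ \ H].
$$

Multiply the LMI by $[I\ \ L\Theta]$ on the left and by its transpose on the right. The integral becomes at most $\delta^2LL^\top$, so

$$
(A_H+GK)P+P(A_H+GK)^\top\prec0.
$$

Lemma 3 completes the proof. ∎

### C. Comparison with the Continuous Record

Define $\kappa_0$ by (10), with $\dot{\hat z},\hat z,\chi$ in place of $\partial_h\hat z,\hat z_h,\chi_h$.

**Assumption 2.** The record satisfies $\kappa_0>2\gamma_v\varepsilon_v$.

This strengthens the condition $\int_0^T\zeta\zeta^\top\mathrm dt\succ0$ of [1]. When $\varepsilon_v=0$, it is a rank condition on the record and places no restriction on $\varepsilon_w$.

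**Theorem 3.** Fix a record generated by (1) with admissible noise, and let Assumption 2 hold. Then:

1. The test (11) holds for all sufficiently small $h$.
2. The set $\Sigma_0$ is compact, and $\Sigma_h\to\Sigma_0$ in Hausdorff distance as $h\to0$. A controller stabilizes every plant in $\Sigma_0$ if and only if it stabilizes every plant in $\Sigma_h$ for all sufficiently small $h$.
3. The bound $\delta$ has a limit $\delta_0$, equal to $\gamma\varepsilon_w$ when $\varepsilon_v=0$. Every solution of $\mathcal S(y,\zeta,\delta_0)$ solves the LMI in Algorithm 1 for all sufficiently small $h$.

*Proof.* As $h\to0$, the signals $\partial_h\hat z,\zeta_h,\bar u,y^\sharp$ converge in $\mathcal L_2$ to $\dot{\hat z},\zeta,u,y$. The entries of $\chi$ are linearly independent, so the projectors converge in norm and $\kappa_h\to\kappa_0$. Also, $\tilde\beta\to0$ and $\beta_z$ converges. This proves item 1 and the convergence of $R$ and $\delta$. Item 3 follows because the LMI is strict.

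For item 2, note that $\Sigma_0\subset\Sigma_h$. It suffices to show that every sequence $H_i\in\Sigma_{h_i}$ with $h_i\to0$ has a subsequence converging to a point of $\Sigma_0$. Let $H_{0,i},w_i,v_i,z_i$ reproduce the samples. By Theorem 2, we may assume that $H_i\to H$ and that $w_i,v_i$ converge weakly to admissible $w,v$. Then $d_{w_i}$ and $\hat z_{v_i}$ converge uniformly.

The matrices $H_{0,i}$ are bounded. Otherwise, along a subsequence, $z_i/|H_{0,i}|$ would converge uniformly to the solution of

$$
\dot\xi=A_H\xi+L\bar H_0\chi,\qquad \xi(0)=0,\qquad |\bar H_0|=1.
$$

The $z_i$ are uniformly bounded on increasingly fine grids, so $\xi=0$. This gives $\bar H_0\chi=0$, a contradiction.

We may thus assume that $H_{0,i}\to H_0$. Then $z_i$ converges uniformly to a solution $z$ of (9), and $z+\hat z_v=\hat z$ on all of $[0,T]$. Differentiating this identity gives (7), so $H\in\Sigma_0$. The statement about controllers follows because the plants stabilized by a fixed controller form an open set. ∎

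Item 2 concerns all LTI controllers and does not require a common Lyapunov function. Item 3 recovers the LMI of [1], with the same noise bound, when there is only process noise. The next result is proved in Appendix D.

**Corollary 1.** Let the true plant be controllable. Suppose that no nonzero polynomial row of degree at most $n+\mu$ annihilates $u$ on $(0,T)$. For every $x(0)$ and every sufficiently small $h$, there is $\varepsilon^\star>0$ such that Algorithm 1 returns a controller for all admissible noise whenever $\varepsilon_w,\varepsilon_v\le\varepsilon^\star$.

For example, each input may be a sum of $n+\mu$ sinusoids, with all frequencies distinct and positive. Together with Theorem 1, this shows that **the least number of sampled channels is exactly $np$ when $p\ge2$.**

## V. Single-Output Plants

For $p=1$ the construction of Section III is unavailable. A different obstruction arises from repeated high-frequency resonances, which amplify the process noise. The following theorem, proved in Appendix E, gives the exact threshold.

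**Theorem 4.** Let $p=1$ and $r=\deg\mathcal N_w$. Consider a one-channel front end $f\neq0$ of relative degree $\varrho\ge0$.

1. If $r-\varrho>\lceil n/2\rceil$ and $\varepsilon_w>0$, no finite set of samples is informative.
2. If $r-\varrho\le\lceil n/2\rceil$, then for each $h>0$ there are an integer $N$ and an input on $[0,Nh]$, depending only on $n,m,f,h$, with the following property. For every controllable plant there is $\varepsilon^\star>0$ such that, if $\varepsilon_w,\varepsilon_v\le\varepsilon^\star$, the samples at $h,\dots,Nh$ are informative for every initial state and all admissible noise.

## VI. Examples

### A. The Model Class of the Batch Reactor

The batch reactor in [1] has $n=p=2$ and $\mathcal N_w=I_2$. Suppose that its output is sampled at finitely many times. Choose a polynomial $\eta$ with

$$
\eta(t_k)=y_1(t_k),\qquad \dot\eta(t_k)=y_2(t_k),\qquad \ddot\eta(t_k)=0.
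$$

Direct substitution gives

$$
\begin{bmatrix}s^2&-s\\-Ms&s^2+M\end{bmatrix}
\begin{bmatrix}\eta+\ddot\eta/M\\ \dot\eta\end{bmatrix}
=\begin{bmatrix}\eta^{(4)}/M\\0\end{bmatrix}.
$$

The matrix has determinant $s^4$. With $\mathcal N=0$, it defines an unstabilizable plant that matches every sample, using noise that tends to zero as $M\to\infty$.

The limiting outputs satisfy $\dot y_1=y_2$, which raw samples cannot test. Filtering turns this differential relation into a static relation among the four outputs of (3) and the known transient $\chi$. Samples of that filter can therefore reject it. By Theorem 1, no front end with three channels yields informative data.

### B. One Output

For $n\le3$, every admissible $\mathcal N_w$ has degree at most $\lceil n/2\rceil$, so raw samples can suffice. For $n=4$ and $\deg\mathcal N_w=3$, they never do. A first-order low-pass filter before the sampler makes informative experiments possible again.

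## VII. Conclusion

For the model class (1), with process noise and no coefficient bound, certifying stabilization requires $np$ sampled channels when $p\ge2$. Faster sampling cannot replace a missing channel. Kreisselmeier's filter attains the bound and is the only rational front end that can do so, up to a scalar factor and a change of coordinates. Under Assumption 2, sufficiently dense samples of it preserve informativity. For $p=1$, one channel with enough relative degree suffices at small noise. The optimal trade-off between sampling rate and a known coefficient bound remains open.

## Appendix: Technical Proofs

### A. Proof of Lemma 1

Consider the map $\rho\mapsto\rho\ell$ from $\mathcal P_n^{1\times p}$ to $\mathcal P_{np-1}$. Its signed maximal minors define a row $\rho$ in its kernel, depending polynomially on $\ell$. This row is nonzero exactly when the map is onto, and it then spans the kernel. Let $\rho_\infty$ be its coefficient of $s^{n-1}$.

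For

$$
\ell=(1,s^n,\dots,s^{(p-2)n},s^{d-1})^\top,
$$

the map is onto and its kernel is spanned by $(0,\dots,0,s^{n-1},-1)$. Thus $\rho_\infty\ne0$. Multiplying $\ell$ by constant invertible matrices moves $\rho_\infty$ into any direction. Since $\mathcal N_w\ne0$, the condition $\rho_\infty\mathcal N_w\ne0$ is generic. It implies item 1.

Fix such an $\ell$, and choose a column $e$ of $\mathcal N_w$ with $\pi:=\rho_\infty e\ne0$. Let $\ell_\infty$ be the coefficient of $s^{d-1}$ in $\ell$. From $\rho\ell=0$ we get $\rho_\infty\ell_\infty=0$.

Write $\varphi=(s-\lambda_0)\varphi_1$, with $\lambda_0$ real and $\varphi_1(\lambda_0)\ne0$. The vector $\varphi_1\ell_\infty-s^n\ell$ has degree less than $np-1$. By surjectivity, there is a monic $\mathcal D_0$ of degree $n$ with

$$
\mathcal D_0\ell=\varphi_1\ell_\infty.
$$

The row $\rho_\infty\mathcal D_0-s\rho$ has degree less than $n$ and annihilates $\ell$, so it is a constant multiple of $\rho$. Adding a suitable multiple of $\rho_\infty^\top\rho$ to $\mathcal D_0$, we arrange that

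$$
\rho_\infty\mathcal D_0=(s-\lambda_0)\rho.
$$

In particular, $\det\mathcal D_0(\lambda_0)=0$. The entries of $\ell$ are coprime by surjectivity, and

$$
(\det\mathcal D_0)\ell=\varphi_1\operatorname{adj}(\mathcal D_0)\ell_\infty.
$$

Hence $\varphi_1$ divides $\det\mathcal D_0$, and so $\det\mathcal D_0=\varphi$.

Define

$$
\mathcal D_M=\mathcal D_0-M\ell_\infty\rho=\Big(I-\frac{M\ell_\infty\rho_\infty}{s-\lambda_0}\Big)\mathcal D_0,\qquad \ell'=\operatorname{adj}(\mathcal D_0)e.
$$

The first expression shows that $\mathcal D_M$ is monic of degree $n$. The second shows that its determinant is $\varphi$, since $\rho_\infty\ell_\infty=0$. Finally,

$$
\mathcal D_M\ell=\varphi_1\ell_\infty,\qquad \mathcal D_M\ell'=\varphi e-M\pi\varphi_1\ell_\infty,
$$

which gives (4). ∎

### B. Proof of Lemma 2

Injectivity for one $\ell$ implies injectivity for generic $\ell$. Suppose therefore that it fails for every $\ell$.

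After multiplying $V$ by a scalar rational function, we may assume that its basis rows form a polynomial matrix $\mathcal H$ whose entries have no common root. This matrix has rank at least two over $\mathbb R(s)$. Otherwise all elements of $V$ would be multiples of one row, and any $\ell$ not annihilated by that row would give injectivity.

Choose $\ell\in\mathcal P_d^p$ such that:

- (i) $\dim V\ell$ is maximal;
- (ii) item 1 of Lemma 1 holds;
- (iii) $\deg(\mathcal H\ell)=\deg\mathcal H+d-1$;
- (iv) the entries of $\mathcal H\ell$ have no common root.

All four conditions are generic. For (iv), allow complex coefficients and fix $\xi\in\mathbb C$. The equation $\mathcal H(\xi)\ell(\xi)=0$ defines a subspace of codimension at least one, and at least two except for finitely many $\xi$. The union of these subspaces over $\xi$ therefore lies in a proper algebraic set. Generic real $\ell$ avoid it.

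Take $0\ne\rho\in V$ with $\rho\ell=0$. A standard argument for matrix spaces of bounded rank [14] gives

$$
\rho\,\mathcal P_d^p\subset V\ell. \tag{16}
$$

Indeed, let the polynomials $\rho_i\ell$ form a basis of $V\ell$, and suppose that $\rho\tilde\ell\notin V\ell$. For small $\tau\ne0$, the polynomials $\rho_i(\ell+\tau\tilde\ell)$ and $\tau^{-1}\rho(\ell+\tau\tilde\ell)=\rho\tilde\ell$ are independent. This contradicts (i).

Write $\rho=a\bar\rho$, where $a$ is a polynomial and $\bar\rho$ has coprime entries and degree $k$. By (ii), $k\ge n-1$. Choose an entry $a_1$ of $\bar\rho$ of degree $k$, and a real combination $a_2$ of the entries that is coprime to $a_1$.

The kernel of $(x_1,x_2)\mapsto a_1x_1+a_2x_2$ on $\mathcal P_d^2$ consists of the pairs $(a_2x,-a_1x)$ with $\deg x<d-k$. Its image therefore has dimension $d+\min(k,d)$. By (16),

$$
np-1\ge\dim V-1\ge\dim V\ell\ge d+\min(k,d)\ge d+n-1=np-1.
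$$

Equality holds throughout. Since $d\ge n$, this forces $k=n-1$, $\dim V=np$, and $V\ell=a\,\mathcal P_{np-1}$.

By (iv), $a$ is constant. Then (iii) gives $\deg\mathcal H\le n-1$. Thus $V\subset\mathcal P_n^{1\times p}$, and equality follows from the dimensions. ∎

### C. Proof of Lemma 3

The entries of $\operatorname{adj}(sI-\Lambda)\Gamma$ form a basis of $\mathcal P_n$, which gives the bijection. By (2), the Laplace transforms satisfy

$$
\mathcal D(y-v)=\mathcal Nu+\mathcal N_ww+\mathcal Wx(0).
$$

The last term ranges over all of $\mathcal P_n^p$. Dividing by $\mathcal D_\lambda$ gives (7). The converse holds because $\mathcal D/\mathcal D_\lambda$ has a proper inverse.

In the noise-free closed loop, with arbitrary initial states, (7) shows that $y-Hx_{\rm c}$ decays exponentially. If $F+LH+GK$ is Hurwitz, then $x_{\rm c}$, $u$, and $y$ decay. Observability gives $x\to0$. ∎

### D. Proof of Corollary 1

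We use two facts from [1, Lemma 1 and Cor. 1] about controllable plants. First, $(A_H,G)$ is controllable. Second, $\mathcal S(y,\zeta,0)$ is feasible for every noise-free record with $\int_0^T\zeta\zeta^\top\mathrm dt\succ0$.

Consider the noise-free record, and suppose that $\kappa_0=0$. Then $\theta(\alpha_1\dot{\hat z}+\alpha_2\hat z)$ lies in the span of the entries of $\chi$, for some $\theta\ne0$ and $(\alpha_1,\alpha_2)\ne0$. Applying $\mathcal D_\lambda\det(sI-A_H)$ and using (9) gives

$$
(\alpha_1s+\alpha_2)\,\mathcal D_\lambda\,\theta\operatorname{adj}(sI-A_H)G\,u=0.
$$

The polynomial row acting on $u$ has degree at most $n+\mu$, and it is nonzero by controllability. Its real or imaginary part contradicts the hypothesis. Hence $\kappa_0>0$.

By Theorem 3, Algorithm 1 succeeds at zero noise for all small $h$. For fixed $h$, its strict inequalities depend continuously on the samples and the noise bounds. They therefore persist for sufficiently small $\varepsilon_w,\varepsilon_v$. ∎

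### E. Proof of Theorem 4

Write $f=f_1/f_2$ with $f_2$ monic, and set $r'=r+\deg f_1$ and $\bar n=n+\deg f_2$.

*Item 1.* Take $\mathcal N=0$ and

$$
\mathcal D=\big((s-1)^2+\omega^2\big)^{\lfloor n/2\rfloor}(s-1)^{n-2\lfloor n/2\rfloor}.
$$

Let $e$ be an entry of $\mathcal N_w$ of degree $r$, and use only that noise component. For smooth $\xi$ supported in $(0,\infty)$, the signals $y=f_2e\,\xi$ and $w=f_2\mathcal D\xi$ solve (1) with $v=0$. The front-end output is $f_1e\,\xi$.

Choose smooth bumps $\psi_k$, equal to one near $t_k$, with disjoint supports in $(0,\infty)$. Let

$$
\xi=\omega^{-r'}\sum_k a_k\psi_k(t)\cos\big(\omega(t-t_k)-r'\pi/2\big).
$$

The $k$th sample is $a_k(a_*+O(1/\omega))$, where $a_*\ne0$ is the leading coefficient of $f_1e$. Any given samples can thus be matched with $a_k$ bounded as $\omega\to\infty$.

On the envelope of $e^{\mathrm i\omega t}$, each quadratic factor of $\mathcal D$ acts as $(s-1)(s-1+2\mathrm i\omega)$, which is of order $\omega$. Hence

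$$
\|w\|=O\big(\omega^{\lceil n/2\rceil+\varrho-r}\big)\to0.
$$

An unstabilizable plant is therefore consistent.

*Item 2.* We first bound the effect of process noise uniformly over all plants. Let $\lambda_1,\dots,\lambda_{\bar n}$ be the roots of $f_2\mathcal D$, and define

$$
\mathcal Q(x)=\prod_{i=1}^{\bar n}\frac{1-e^{\lambda_ih}x}{\max(1,|e^{\lambda_ih}|)},\qquad
\mathcal B(s)=\frac{\mathcal Q(e^{-sh})}{f_2(s)\mathcal D(s)}.
$$

The polynomial $\mathcal Q$ has Mahler measure one, so its Euclidean coefficient norm lies in $[1,2^{\bar n}]$. The entire function $\mathcal B$ is the transform of an exponential B-spline [15] supported in $[0,\bar nh]$. It is a product of factors $\mathcal B_i$, each the transform of a function bounded by one and supported in $[0,h]$. They satisfy

$$
|\mathcal B_i(\mathrm i\omega)|\le\min\Big(h,\frac2{|\mathrm i\omega-\lambda_i|}\Big),\qquad
\int_{\mathbb R}|\mathcal B_i(\mathrm i\omega)|^2\mathrm d\omega\le2\pi h.
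$$

At least $\lceil n/2\rceil$ roots of $\mathcal D$ have nonpositive imaginary part. For $\omega\ge0$, their factors are $O(1/(1+\omega))$, uniformly in the plant. The same holds for the factors from the fixed polynomial $f_2$.

The hypothesis gives $r'\le\deg f_2+\lceil n/2\rceil$, so $r'$ of these factors absorb the growth of $f_1\mathcal N_w$. Since $r'<\bar n$, another factor remains to provide square integrability. By symmetry in $\omega$, the kernel with transform $\mathcal Bf_1\mathcal N_w$ has uniformly bounded $\mathcal L_2$ norm.

Let $\mathsf z$ be the backward shift of the samples, and let $\varepsilon=\max(\varepsilon_w,\varepsilon_v)$. The response $\eta$ of $f$ to $y-v$ satisfies $f_2\mathcal D\eta=f_1\mathcal Nu+f_1\mathcal N_ww$. Convolving this equation with the spline shows that every consistent plant satisfies

$$
\mathcal Q(\mathsf z)\sigma_k=\big((\mathcal Bf_1\mathcal N)*u\big)(kh)+O(\varepsilon),\qquad \bar n<k\le N, \tag{17}
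$$

with a constant independent of the plant and its initial state.

Choose $u_l=\sum_{j=1}^{3\bar n}\cos\omega_{lj}t$ for $l=1,\dots,m$, with all $6m\bar n$ numbers $e^{\pm\mathrm i\omega_{lj}h}$ distinct. Take $N=(6m+2)\bar n$, and mark the true plant with a star.

Apply $\mathcal Q^\star(\mathsf z)$ to (17), apply $\mathcal Q(\mathsf z)$ to its counterpart for the true plant, and subtract. The $6m\bar n$ equations with $k>2\bar n$ form a fixed invertible Vandermonde system. Hence the coefficient of each exponential is $O(\varepsilon)$. Multiplying it by $f_2\mathcal D\mathcal D^\star$ gives, at each $s=\pm\mathrm i\omega_{lj}$,

$$
f_1(s)\,\mathcal Q(e^{-sh})\,\mathcal Q^\star(e^{-sh})\,\big(\mathcal D^\star\mathcal N_l-\mathcal D\mathcal N_l^\star\big)(s)=O(\varepsilon)\,|\mathcal D(s)|, \tag{18}
$$

where $\mathcal N_l$ is the $l$th entry of $\mathcal N$.

Now take any sequence of datasets from the true plant with $\varepsilon\to0$, and a consistent plant for each. Scale each pair $(\mathcal D,\mathcal N)$ to unit coefficient norm. Along a subsequence, the scaled pairs converge to some $(\bar{\mathcal D},\bar{\mathcal N})\ne0$, and $\mathcal Q$ converges to a nonzero polynomial.

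In the limit of (18), the first three factors vanish at no more than $3\bar n$ of the $6\bar n$ points belonging to input $l$. The polynomial $\mathcal D^\star\bar{\mathcal N}_l-\bar{\mathcal D}\mathcal N_l^\star$ therefore has at least $3\bar n$ roots. Its degree is less than $2n$, so it is zero.

By controllability, $\mathcal D^\star$ and the entries of $\mathcal N^\star$ have no common root. Thus $(\bar{\mathcal D},\bar{\mathcal N})$ is a nonzero constant multiple of $(\mathcal D^\star,\mathcal N^\star)$. Since the unscaled denominators are monic, the unscaled plants converge to the true plant.

For small $\varepsilon$, all consistent plants therefore lie in any prescribed neighborhood of the true plant. A controller that stabilizes the true plant stabilizes such a neighborhood. ∎
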